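\documentclass{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,lettrine,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\tK}{\widetilde{K}}
\newcommand{\KG}{K_{\mathrm{G}}}
\newcommand{\x}{\bm{x}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title[Feature Complexity of Robust Kernel Alignment]{The Feature Complexity of Distributionally Robust Kernel Alignment}
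\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Badiei Khuzani, Ren, Islam and Xing learn a kernel by maximizing its worst-case alignment with the labels over a Kullback-Leibler (KL) ball of radius $r$. Their analysis requires $N$ random features to approximate the alignment uniformly over this ball. We determine, up to universal constants and for all $r$ and $N\geq 2$, the smallest worst-case error of any $N$ features, even features chosen with full knowledge of the data distribution. For $1\leq r\leq N$ it is
\[
\frac{r}{r+\log N}\sqrt{\frac{r}{N}}.
\]
Thus the Monte Carlo rate $\sqrt{r/N}$ can be improved by one logarithmic factor and no more. Kernel PCA followed by a Gaussian sketch of the residual attains the optimum, and the lower bound holds for the Gaussian kernel on a sphere. The standard constructions fall short. No choice of Fourier frequencies and weights beats $\sqrt{r/N}$, even in dimension one, and at a fixed radius the Nystr\"om method needs $\exp(\Theta(\varepsilon^{-1/2}))$ features for error $\varepsilon$. On the larger ball that underlies the log-sum-exp form of the objective, the Monte Carlo rate is optimal among all feature maps. We also show that unbiased Fourier features underestimate the robust alignment itself by order $\sqrt{r/N}$, and we find the sharp rates for a class of $f$-divergences ranging from KL to $\chi^2$.
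\end{abstract}

\maketitle

\section{Introduction}

\lettrine{\textbf{L}}{arge} kernel machines are usually trained after the kernel has been replaced by an inner product of finitely many features. The number of features controls the cost of training, and much work has gone into reducing it by adapting the features to the data. An adapted map spends its dimensions where the data are likely to be. In robust learning, an adversary may move mass to the places that such a map has neglected.

This tension arises in the multiple kernel learning (MKL) method of Badiei Khuzani, Ren, Islam and Xing \cite{source}. They choose a mixture of base kernels whose alignment with the labels stays large for every distribution in a KL ball, and they represent each base kernel by $N$ Monte Carlo Fourier features. Their consistency result \cite[Lemma 4.4]{source} rests on a bound for the feature error that is uniform over the ball. They give no lower bound for this error, so it is open how much could be saved by better frequencies or by a different kind of feature.

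We answer this question with matching upper and lower bounds. For a fixed radius, the worst-case rates are as follows.
\begin{center}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Features & Order of the error & Features for error $\varepsilon$\\
\hline
Projections (Nystr\"om, kernel PCA) & $1/\log^{2}N$ & $\exp(\Theta(\varepsilon^{-1/2}))$\\
Fourier, any frequencies and weights & $1/\sqrt N$ & $\Theta(\varepsilon^{-2})$\\
Arbitrary & $1/(\sqrt N\log N)$ & $\Theta(\varepsilon^{-2}/\log^{2}(1/\varepsilon))$\\
\hline
\end{tabular}
\smallskip
\end{center}
On a $\chi^2$ ball, by contrast, kernel PCA has error of order $1/N$ and is optimal. KL robustness therefore reverses the ranking of projections and Fourier features, and it reduces the benefit of knowing the data from a factor $\sqrt N$ to a factor $\log N$.

\subsection{Related works}
Three lines of work bear on our results.

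\subsubsection{Kernel approximation}
Random Fourier features are due to Rahimi and Recht \cite{rr}, and their uniform and $L_p$ errors are analyzed in \cite{ss}. The advantages of data-dependent maps are studied in \cite{yang} for the Nystr\"om method and in \cite{avron} for leverage score sampling. Cesa-Bianchi, \textit{et al.} \cite{cms} prove rank lower bounds for ridge regression. Mahabadi, \textit{et al.} \cite{msw} show that approximating each Gaussian kernel value to within $\varepsilon$, with failure probability $\delta\leq\varepsilon^4$, requires $\Omega(\varepsilon^{-2}\log(1/\delta)/\log(1/\varepsilon))$ features. Bounds for individual kernel values do not determine our rates, since an adversary in a KL ball cannot in general concentrate on a chosen pair of points. Indeed, at a fixed radius the optimal error is $o(N^{-1/2})$. For the uniform error over a KL ball, we know of no earlier lower bound and of no upper bound below the Monte Carlo rate.

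\subsubsection{Dimension reduction}
The optimal dimension in the Johnson-Lindenstrauss lemma is determined in \cite{ln,ak,jain}, and the corresponding results for moments of the distortion are in \cite{bfn,bfl}. These works are the closest to our lower bound. Our hard instance for large $r$ uses the configuration of basis vectors and sparse vectors of Larsen and Nelson \cite{ln}, and our counting argument adapts theirs, as does that of Bartal, \textit{et al.} \cite{bfl}. We need a version for arbitrary low-rank kernels in $L_p$, on only $e^{O(p)}N^{O(1)}$ points. On the side of upper bounds, combining principal components with a random projection of the residual is a known device \cite{adagio}. Our contribution there is its analysis on a divergence ball and the proof that it is optimal. For power divergences, the exponents we find parallel Gluskin's estimates for the linear widths of $\ell_p$ balls \cite{gluskin}.

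\subsubsection{Distributionally robust optimization}
Duchi and Namkoong \cite{dn} show how the growth of $f$ governs the sample complexity of learning over an $f$-divergence ball. The fact that a KL ball raises a small probability $\pi$ to about $r/\log(1/\pi)$ is recorded, for example, in \cite{arw}, and it is the origin of our logarithm. Ambiguity sets of product measures and their relaxations are studied for the Wasserstein distance in \cite{iid}. Letarte, \textit{et al.} \cite{lmg} give PAC-Bayes bounds for kernel alignment, with the divergence placed on the frequencies rather than on the data.

\subsection{Paper outline}
\begin{itemize}[leftmargin=*]
\item \textit{The Approximation Problem}: Section \ref{sec:prelim} defines the robust alignment, the classes of feature maps, and their worst-case errors.
\item \textit{An Optimal Feature Map}: Section \ref{sec:map} describes the construction behind our upper bounds.
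\item \textit{Sharp Rates}: Section \ref{sec:results} states the results, and Section \ref{sec:discussion} discusses their scope. The proofs are in the appendices.
\end{itemize}

\section{Preliminaries and the Approximation Problem}\label{sec:prelim}

\subsection{Robust kernel-target alignment}
A \emph{normalized kernel} on $\R^d$ has the form $K(\x,\x')=\langle\phi(\x),\phi(\x')\rangle$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space $\mathcal H$. Our lower bounds use the Gaussian kernel $\KG(\x,\x')=\exp(-\|\x-\x'\|_2^2/2)$. For distributions $P,Q$ on $\R^d\times\{-1,1\}$, let
\[
T_K(P)\df\E_{P^{\otimes2}}[yy'K(\x,\x')],\qquad \cP_r(Q)\df\{P:\KL(P\|Q)\leq r\}.
\]
Given base kernels $K_1,\dots,K_m$ and their mixtures $K_{\bm\omega}=\sum_i\omega_iK_i$, the problem posed in \cite{source} is
\begin{equation}\label{eq:mkl}
\max_{\bm\omega}\ \inf_{P\in\cP_r(Q)}T_{K_{\bm\omega}}(P),
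\end{equation}
where $\bm\omega$ ranges over the probability simplex. The center $Q$ may be a population or an empirical distribution. The \emph{uniform error} of a substitute $\tK$ for $K$ is
\begin{equation}\label{eq:delta}
\Delta_r(K,\tK;Q)\df\sup_{P\in\cP_r(Q)}\big|T_K(P)-T_{\tK}(P)\big|.
\end{equation}
The proof of \cite[Lemma 4.4]{source} controls both of its feature terms, denoted there by $\mathsf S_1$ and $\mathsf S_3$, through this quantity. If each base kernel is approximated with uniform error $\varepsilon$, then so is every mixture, and a solution of the approximate problem is $2\varepsilon$-optimal for \eqref{eq:mkl}. We therefore count features per base kernel.

\subsection{The ball of distributions on pairs}
The algorithms of \cite{source} optimize a log-sum-exp expression obtained by duality \cite[Lemma 3.1]{source}. That derivation does not constrain the density on pairs to be a product, so it describes a ball of joint distributions. Since $\KL(P^{\otimes2}\|Q^{\otimes2})=2\KL(P\|Q)$, the natural radius of this ball is $2r$, and we define
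\[
\Delta^{\mathrm{pair}}_r(K,\tK;Q)\df\sup_{\Pi:\,\KL(\Pi\|Q^{\otimes2})\leq2r}\big|\E_\Pi[yy'(K-\tK)(\x,\x')]\big|\ \geq\ \Delta_r(K,\tK;Q).
\]
We treat both errors, and we shall see that their rates differ.

\subsection{Classes of feature maps}
\begin{definition}\textsc{(Finite-Rank, Fourier, and Projection Kernels)}
A \emph{rank-$N$ kernel} is a function
\[
\tK(\x,\x')=\sum_{j,l=1}^Nc_{jl}\varphi_j(\x)\varphi_l(\x'),
\]
where $(c_{jl})$ is a real symmetric matrix and the $\varphi_j$ are bounded and measurable. It is a \emph{Fourier kernel} if $\varphi_j(\x)=\cos(\langle\bm\xi_j,\x\rangle+b_j)$ for every $j$. It is a \emph{projection kernel} for $K$ if both $\tK$ and $K-\tK$ are positive semidefinite.
\end{definition}

Fourier kernels cover importance sampling, quasi-Monte Carlo, and quadrature with signed weights. Projection kernels cover kernel PCA, pivoted Cholesky, and the Nystr\"om method with any landmarks. Our main object is
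\[
\cE(r,N)\df\sup_{d,K,Q}\ \inf_{\tK\text{ rank-}N}\Delta_r(K,\tK;Q),
\]
where $K$ ranges over normalized kernels. The features may thus depend on $K$, on $r$, and on $Q$, including its labels. We write $\cE^{\mathrm{proj}}$ when $\tK$ must be a projection kernel, and $\cE^{\mathrm{pair}}$ when $\Delta_r$ is replaced by $\Delta_r^{\mathrm{pair}}$. We write $\cE^{\mathrm{Four}}$ when $\tK$ must be a Fourier kernel and $K$ is continuous and shift invariant.

Throughout, $c$ and $C$ are positive constants whose values may change from line to line, and $a\asymp b$ means $cb\leq a\leq Cb$. Constants are universal unless we say otherwise.

\section{An Optimal Feature Map}\label{sec:map}

Suppose that $\mathcal H$ is finite dimensional. Appendix \ref{app:upper} reduces the general case to this one. Let $N\geq2$ and $\ell=\lfloor N/2\rfloor$, and write $\mathsf P_V$ for the orthogonal projection onto a subspace $V$.
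\begin{enumerate}[leftmargin=*]
\item Let $V$ be spanned by $\E_Q[y\phi(\x)]$ and the $\ell-1$ leading eigenvectors of $\E_Q[\phi(\x)\otimes\phi(\x)]$.
\item Draw a matrix $\bm G:\mathcal H\to\R^\ell$ with independent $\mathsf N(0,1)$ entries.
\item Let $\tK$ be the inner product of the features
\begin{equation}\label{eq:map}
\x\mapsto\big(\mathsf P_V\phi(\x),\ \ell^{-1/2}\bm G\,\mathsf P_{V^\perp}\phi(\x)\big).
\end{equation}
\end{enumerate}
This uses at most $2\ell\leq N$ features. The accuracy is governed by
\begin{equation}\label{eq:w}
w(r,N)\df\sqrt{\frac rN}+\frac{r}{r+\log(e+rN)},\qquad 0<r\leq N.
\end{equation}
Up to constants, $w$ is the mass that the adversary can add to an atom of probability $1/N$. We will show that the part of $\E_P[y\phi(\x)]$ outside $V$ has norm $O(w)$ on the entire ball, and that the sketch changes this norm by $O(\sqrt{r/N})$. The alignment is a squared norm, so the two quantities multiply.

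\section{Theoretical Results}\label{sec:results}

\subsection{The Monte Carlo rate}
As printed, the feature term of \cite[Lemma 4.4]{source} has $N$ in the numerator. We read its intended order as $\sqrt{m(1+r)\log N/N}$. The standard PAC-Bayes argument gives the following sharper baseline, for which we claim no novelty.

\begin{proposition}\textsc{(Monte Carlo Features)}\label{prop:mc}
Let $K_i(\x,\x')=\E_{\bm\xi\sim\mu_i}[\varphi(\x;\bm\xi)\varphi(\x';\bm\xi)]$ with $|\varphi|\leq L$, and let $\widehat K_i$ be the average over $N$ independent draws from $\mu_i$. With probability at least $1-\delta$,
\[
\sup_{\bm\omega}\Delta_r^{\mathrm{pair}}(K_{\bm\omega},\widehat K_{\bm\omega};Q)\leq L^2\sqrt{\frac{4r+2\log(2m/\delta)}{N}}.
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:mc}.\end{proof}

\subsection{Sharp rates for arbitrary features}
Our main result shows how far this baseline can be improved.

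\begin{theorem}\textsc{(Feature Complexity on a KL Ball)}\label{thm:main}
For all $N\geq2$ and $0<r\leq N$,
\[
\text{\rm(i)}\ \ \cE(r,N)\asymp w(r,N)\sqrt{\frac rN},\qquad
\text{\rm(ii)}\ \ \cE^{\mathrm{proj}}(r,N)\asymp w(r,N)^2,\qquad
\text{\rm(iii)}\ \ \cE^{\mathrm{pair}}(r,N)\asymp\sqrt{\frac rN}.
\]
The upper bounds are attained by positive semidefinite kernels. The lower bounds hold for $K=\KG$, with inputs in a finite subset of a unit sphere.
\end{theorem}
\begin{proof}The upper bounds are proved in Appendix \ref{app:upper}, and the lower bounds in Appendix \ref{app:lower}.\end{proof}

The three errors are nondecreasing in $r$ and at most $1$, so they are of constant order when $r\geq N$. Below that threshold, part (i) has three regimes:
\[
\cE(r,N)\asymp
\begin{cases}
r/N, & 0<r\leq1/N,\\[1mm]
\dfrac{r^{3/2}}{\sqrt N\,\log(e+rN)}, & 1/N\leq r\leq\log N,\\[3mm]
\sqrt{r/N}, & \log N\leq r\leq N.
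\end{cases}
\]
Once $r\geq\log N$, knowledge of $Q$ is worth at most a constant factor in the worst case. By part (iii), the same is true on the ball of pairs as soon as $r\geq1$.

\subsection{Lower bounds for Fourier features}
The logarithmic gain cannot be obtained by choosing the frequencies more carefully.

\begin{theorem}\textsc{(Arbitrary Frequencies and Weights)}\label{thm:fourier}
For $N\geq2$ and $0<r\leq N$, there is a compactly supported $Q$ on $\R\times\{-1,1\}$ such that every rank-$N$ Fourier kernel satisfies
\[
\Delta_r(\KG,\tK;Q)\geq c\sqrt{r/N}.
\]
Consequently, $\cE^{\mathrm{Four}}(r,N)\asymp\sqrt{r/N}$ for $1\leq r\leq N$.
\end{theorem}
\begin{proof}See Appendix \ref{app:fourier}.\end{proof}

One might hope that the infimum in \eqref{eq:mkl} is approximated better than the uniform error suggests. For unbiased Fourier features, including those of \cite{source}, it is not. The next result bounds the term $\mathsf S_1$ of that paper from below.

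\begin{theorem}\textsc{(Bias of the Robust Alignment)}\label{thm:value}
Let $0<r\leq N$, and let $d$ be sufficiently large in terms of $r$ and $N$. Let $Q$ be the law of $(\x,y)$, where $y$ is a uniform sign, $\x=(y,\bm u)\in\R^{1+d}$, and $\bm u\sim\mathsf N(\bm0,\bm I_d/d)$ is independent of $y$. Let $\tK$ be any random positive semidefinite rank-$N$ Fourier kernel with $\E\tK=\KG$ pointwise. Then
\[
\inf_{P\in\cP_r(Q)}T_{\KG}(P)-\E\Big[\inf_{P\in\cP_r(Q)}T_{\tK}(P)\Big]\geq\frac1{10}\sqrt{\frac rN}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:value}.\end{proof}

The frequencies in Theorem \ref{thm:value} need not be independent, and their law may depend on $Q$.

\subsection{Divergences between KL and $\chi^2$}
Let $D_f(P\|Q)=\E_Q[f(\dd P/\dd Q)]$ for $P\ll Q$, with $f(0)$ defined as a limit. A subscript $f$ on an error means that $D_f$ replaces $\KL$ in \eqref{eq:delta}.

\begin{theorem}\textsc{(Feature Complexity on an $f$-Divergence Ball)}\label{thm:f}
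Let $f\in C^2(0,\infty)$ satisfy $f(1)=f'(1)=0$. Suppose that $f''$ is nonincreasing and that $f''(u)\geq c_f/u$ for $u\geq1$, where $c_f>0$. Define $s_N>0$ by $f(1+s_N)=N$. For $r>0$ and $N\geq2$, with constants depending only on $f$ and $r$,
\[
\cE_f(r,N)\asymp\frac{s_N}{N^{3/2}},\qquad
\cE_f^{\mathrm{proj}}(r,N)\asymp\frac{s_N^2}{N^2},\qquad
\cE_f^{\mathrm{Four}}(r,N)\asymp\frac1{\sqrt N}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:f}.\end{proof}

For the Cressie-Read divergence of order $a\in(1,2]$, we have $f''(u)=u^{a-2}$ and $s_N\asymp N^{1/a}$. The three rates are then $N^{1/a-3/2}$, $N^{2/a-2}$, and $N^{-1/2}$. Projections have a better rate than Fourier features exactly when $a>4/3$, and within this family they are optimal only at $a=2$.

\section{Discussion and Concluding Remarks}\label{sec:discussion}

The feature approximation in \cite{source} leaves little room for improvement. For $r\geq1$, its Monte Carlo rate is optimal among Fourier features, and on the ball of pairs it is optimal among all features. On the original ball, the best possible gain for $1\leq r\leq N$ is a factor of order $1+(\log N)/r$. The map \eqref{eq:map} realizes it.

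These are worst-case statements, and faster rates are possible for smooth kernels on a fixed bounded domain. Except for Theorem \ref{thm:value}, our lower bounds concern the uniform error. They do not extend to the robust value for unrestricted features, since a rank-one kernel chosen with knowledge of $Q$ can match a single number. We leave open the optimal error in the robust value for features that see the inputs but not the labels. We have not studied the separate error caused by sampling the data.

\appendix

\section{Proofs of the Main Results}

\textbf{Notation and definitions}. Logarithms are natural, and $H\df K-\tK$ is the error kernel. For signed measures $\alpha,\beta$, let $H[\alpha,\beta]=\iint H\,\dd\alpha\,\dd\beta$. To a distribution $P$ we attach the signed measure $\nu_P=P(\cdot,1)-P(\cdot,-1)$, so that
\[
T_K(P)-T_{\tK}(P)=H[\nu_P,\nu_P].
\]
We repeatedly use the Donsker-Varadhan inequality: for bounded $h$ and $\lambda>0$,
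\begin{equation}\label{eq:dv}
\E_P[h]\leq\lambda^{-1}\big(\KL(P\|Q)+\log\E_Q[e^{\lambda h}]\big).
\end{equation}
It has the following consequence. If the functions $h_n$ are uniformly bounded and $\E_{Q_n}|h_n|\to0$, then for every fixed $r$,
\begin{equation}\label{eq:ui}
\sup_{P:\,\KL(P\|Q_n)\leq r}\E_P|h_n|\to0.
\end{equation}
Indeed, \eqref{eq:dv} bounds the limit superior by $r/\lambda$ for every $\lambda$.

\subsection{Proof of Proposition \ref{prop:mc}}\label{app:mc}
Let $h_i=yy'(\widehat K_i-K_i)(\x,\x')$ and fix $\lambda>0$. For each pair of data points, Hoeffding's lemma gives $\E[e^{\pm\lambda h_i}]\leq e^{\lambda^2L^4/(2N)}$, where the expectation is over the features. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$,
\[
\E_{Q^{\otimes2}}[e^{\pm\lambda h_i}]\leq(2m/\delta)\,e^{\lambda^2L^4/(2N)}
\]
for all $i$ and both signs. By \eqref{eq:dv}, every $\Pi$ in the ball of pairs then satisfies
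\[
|\E_\Pi[h_i]|\leq\frac{2r+\log(2m/\delta)}{\lambda}+\frac{\lambda L^4}{2N}.
\]
Choose the deterministic $\lambda$ that minimizes the right side, and take convex combinations over $i$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}\label{app:upper}
We use the following published inequality.

\begin{theorem}\textsc{(Matrix Deviation, \cite{lmpv})}\label{thm:dev}
Let $\bm G$ be an $\ell\times J$ matrix with independent $\mathsf N(0,1)$ entries, let $\bm g\sim\mathsf N(\bm0,\bm I_J)$, and let $\cT\subset\R^J$ be bounded. Then
\[
\E\sup_{\bm t\in\cT}\big|\|\bm G\bm t\|_2-\sqrt\ell\,\|\bm t\|_2\big|\leq C\,\E\sup_{\bm t\in\cT}|\langle\bm g,\bm t\rangle|.
\]
\end{theorem}

\textbf{Reduction to finite dimension.} Let $K_J$ be the kernel obtained by keeping the first $J$ coordinates of $\phi$ in an orthonormal basis. Then $K-K_J$ is positive semidefinite, is bounded by $1$, and tends to zero pointwise. By \eqref{eq:ui}, $\Delta_r^{\mathrm{pair}}(K,K_J;Q)\to0$. A projection kernel for $K_J$ is also one for $K$. We may therefore assume that $\mathcal H=\R^J$, with $J\geq N$.

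Take $\ell$ and $V$ from Section \ref{sec:map}, and note that $\ell\geq N/3$. Define
\[
\psi(\x,y)=y\,\mathsf P_{V^\perp}\phi(\x),\qquad \bm t_P=\E_P[\psi],\qquad \cT=\{\bm t_P:P\in\cP_r(Q)\}.
\]
The operator $\E_Q[\phi\otimes\phi]$ has trace at most $1$, so its $\ell$th eigenvalue is at most $1/\ell$. Hence
\begin{equation}\label{eq:psi}
\|\psi\|_2\leq1,\qquad\E_Q[\psi]=\bm0,\qquad\E_Q[\langle\psi,\bm h\rangle^2]\leq1/\ell\quad\text{whenever }\|\bm h\|_2=1.
\end{equation}

\textbf{The radius of $\cT$.} Let $R=\sup_{\bm t\in\cT}\|\bm t\|_2$, so that $R\leq1$. For a centered variable $X$ with $|X|\leq1$ and for $\lambda>0$, Bennett's bound gives $\log\E[e^{\lambda X}]\leq(e^\lambda-1-\lambda)\E[X^2]$. Applying \eqref{eq:dv} to $X=\langle\psi,\bm h\rangle$ yields
\[
R\leq\lambda^{-1}\big(r+(e^\lambda-1-\lambda)/\ell\big).
\]
If $r\ell\leq1$, the choice $\lambda=\sqrt{r\ell}$ gives $R\leq2\sqrt{r/\ell}$. If $r\ell>1$, the choice $\lambda=\log(1+r\ell)$ gives $R\leq\min\{1,2r/\log(1+r\ell)\}$. In both cases,
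\begin{equation}\label{eq:radius}
R\leq Cw(r,N).
\end{equation}
The projection kernel $\langle\mathsf P_V\phi(\x),\mathsf P_V\phi(\x')\rangle$ has error $\|\bm t_P\|_2^2\leq R^2$ at $P$. This proves the upper bound in (ii).

\textbf{The Gaussian width of $\cT$.} By \eqref{eq:dv} and Jensen's inequality,
\[
\E\sup_{\bm t\in\cT}\langle\bm g,\bm t\rangle
\leq\lambda^{-1}\big(r+\log\E_Q\E_{\bm g}[e^{\lambda\langle\bm g,\psi\rangle}]\big)
\leq\frac r\lambda+\frac\lambda2.
\]
Take $\lambda=\sqrt{2r}$. Since $\bm0\in\cT$, it follows that $\E\sup_{\bm t\in\cT}|\langle\bm g,\bm t\rangle|\leq2\sqrt{2r}$. Theorem \ref{thm:dev} and Markov's inequality show that, with probability at least $3/4$,
\begin{equation}\label{eq:eta}
\eta\df\sup_{\bm t\in\cT}\big|\ell^{-1/2}\|\bm G\bm t\|_2-\|\bm t\|_2\big|\leq C\sqrt{r/N}.
\end{equation}
For the map \eqref{eq:map}, the contributions of $V$ to the two alignments cancel. Therefore
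\begin{equation}\label{eq:product}
\Delta_r(K,\tK;Q)=\sup_{\bm t\in\cT}\big|\ell^{-1}\|\bm G\bm t\|_2^2-\|\bm t\|_2^2\big|\leq\eta(2R+\eta).
\end{equation}
Since $w\geq\sqrt{r/N}$, Eqs. \eqref{eq:radius}--\eqref{eq:product} prove the upper bound in (i).

\textbf{The ball of pairs.} For the same map, put $\psi'=\psi(\x',y')$ and
\[
h\df yy'(\tK-K)(\x,\x')=\ell^{-1}\langle\bm G\psi,\bm G\psi'\rangle-\langle\psi,\psi'\rangle.
\]
For fixed data points, $\langle\bm g,\psi\rangle\langle\bm g,\psi'\rangle$ has the law of $a_+Z_1^2+a_-Z_2^2$, where $Z_1,Z_2$ are independent standard normals and $a_\pm=(\langle\psi,\psi'\rangle\pm\|\psi\|_2\|\psi'\|_2)/2$. We have $a_+^2+a_-^2\leq1$, and $\E[e^{s(Z_1^2-1)}]\leq e^{2s^2}$ for $|s|\leq1/4$. Thus $\E_{\bm G}[e^{\pm\lambda h}]\leq e^{2\lambda^2/\ell}$ for $0<\lambda\leq\ell/4$. The choice $\lambda=\sqrt{r\ell}/8$ is allowed because $r\leq3\ell$. By \eqref{eq:dv} and Jensen's inequality, for either sign,
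\[
\E_{\bm G}\sup_\Pi\E_\Pi[\pm h]\leq\frac{2r}\lambda+\frac{2\lambda}\ell\leq17\sqrt{r/\ell}.
\]
By \eqref{eq:psi}, $\E_{Q^{\otimes2}}[h]=0$ for every $\bm G$. Both suprema are therefore nonnegative, and their sum bounds $\Delta_r^{\mathrm{pair}}$. This proves the upper bound in (iii). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}: lower bounds}\label{app:lower}
For a distribution $q$ on $\R^d$, let
\[
Q_q=q\otimes\mathrm{Uniform}\{-1,1\},\qquad\cS_r(q)=\{\nu_P:P\in\cP_r(Q_q)\}.
\]
The set $\cS_r(q)$ is convex. It is also symmetric, because flipping the labels preserves $Q_q$. For $\alpha,\beta\in\cS_r(q)$, polarization therefore gives
\begin{equation}\label{eq:polar}
|H[\alpha,\beta]|=\Big|H\Big[\tfrac{\alpha+\beta}2,\tfrac{\alpha+\beta}2\Big]-H\Big[\tfrac{\alpha-\beta}2,\tfrac{\alpha-\beta}2\Big]\Big|\leq2\Delta_r(K,\tK;Q_q).
\end{equation}
We will let $\beta$ put mass on one point $\bm v$, and let $\alpha$ correlate with the errors $H(\cdot,\bm v)$. The next two lemmas, proved in Appendix \ref{app:aux}, supply these perturbations and a suitable $q$.

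\begin{lemma}\textsc{(Admissible Perturbations)}\label{lem:perturb}
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item If $q(\{\bm v\})\geq\pi>0$, $0\leq t\leq1/2$, and $t\log(1+4t/\pi)\leq r$, then $t\delta_{\bm v}\in\cS_r(q)$.
\item If $h$ is bounded and $2\leq p\leq2\max\{r,1\}$, then some $\alpha\in\cS_r(q)$ satisfies
\[
\int h\,\dd\alpha=\tfrac12\min\{1,\sqrt r\}\,\|h\|_{L_p(q)}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\textsc{(Distance of the Gaussian Kernel from Low Rank)}\label{lem:rigid}
Let $N\geq2$.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item Let $q_0$ be uniform on the standard basis of $\R^{2N}$. Every rank-$N$ kernel satisfies $\|\KG-\tK\|_{L_2(q_0\otimes q_0)}\geq1/(4\sqrt N)$. If $\tK$ is also a projection kernel, then $(\KG-\tK)(\bm v,\bm v)\geq1/4$ for some atom $\bm v$.
\item Let $2\leq p\leq2N$. There is a finitely supported $q$ on a unit sphere, whose smallest atom $\pi$ satisfies $\log(1/\pi)\leq C(p+\log N)$, such that every rank-$N$ kernel satisfies
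\[
\|\KG-\tK\|_{L_p(q\otimes q)}\geq c\sqrt{p/N}.
\]
\end{enumerate}
\end{lemma}

Set $K=\KG$ and $p=2\max\{r,1\}$. Let $q=q_0$ if $r\leq1$, and take $q$ from Lemma \ref{lem:rigid}(b) otherwise. In either case, every rank-$N$ kernel satisfies
\begin{equation}\label{eq:Lp}
\min\{1,\sqrt r\}\,\|H\|_{L_p(q\otimes q)}\geq c\sqrt{r/N}.
\end{equation}

\textbf{The mass on one atom.} We claim that
\begin{equation}\label{eq:spike}
c\,w(r,N)\,\delta_{\bm v}\in\cS_r(q)\quad\text{for every atom $\bm v$ of $q$},
\end{equation}
and that the same holds with $q_0$ in place of $q$. Let $w_0=r/(r+\log(e+rN))$.

If $r\leq1$, then $\pi=1/(2N)$, and Lemma \ref{lem:perturb}(a) requires $t\log(1+8Nt)\leq r$. This holds for $t=\frac13\sqrt{r/N}$, because $\log(1+u)\leq u$. It also holds for $t=w_0/8$, because $w_0\leq r$. The larger of these two values is at least $w/16$.

If $r>1$, both $q$ and $q_0$ satisfy $\log(1+2/\pi)\leq C(r+\log(e+rN))$, so $t=cw_0$ is admissible. Moreover $r+\log(e+rN)\leq3\sqrt{rN}$, which gives $w\leq4w_0$. This proves the claim.

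\textbf{Part (i).} Some atom $\bm v$ satisfies $\|H(\cdot,\bm v)\|_{L_p(q)}\geq\|H\|_{L_p(q\otimes q)}$. By Lemma \ref{lem:perturb}(b) and \eqref{eq:Lp}, there is $\alpha\in\cS_r(q)$ with $H[\alpha,\delta_{\bm v}]\geq c\sqrt{r/N}$. Taking $\beta$ from \eqref{eq:spike} in \eqref{eq:polar} gives $\Delta_r(\KG,\tK;Q_q)\geq cw\sqrt{r/N}$.

\textbf{Part (ii).} Use $q_0$ for all $r$, and let $\bm v$ be the atom in Lemma \ref{lem:rigid}(a). With $\beta=cw\delta_{\bm v}$, we obtain $\Delta_r(\KG,\tK;Q_{q_0})\geq H[\beta,\beta]\geq c^2w^2/4$.

\textbf{Part (iii).} Under $Q_q^{\otimes2}$, the product $yy'$ is a uniform sign independent of $(\x,\x')$. Apply Lemma \ref{lem:perturb}(b) to the distribution $q\otimes q$ and the function $H$, with $yy'$ as the label. The resulting density, viewed as a density with respect to $Q_q^{\otimes2}$, defines a distribution $\Pi$ of divergence at most $r$. By \eqref{eq:Lp}, $\E_\Pi[yy'H]\geq c\sqrt{r/N}$. \hfill$\blacksquare$

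\begin{remark}
The labels in (i) and (ii) need not be pure noise. Let $Q=\frac12Q_q+\frac12Q'$, where $Q'$ is arbitrary. For $\nu\in\cS_r(q)$, joint convexity of the divergence shows that $\frac12(\nu_{Q'}\pm\nu)$ and $\frac12\nu_{Q'}$ all arise from $\cP_r(Q)$. The parallelogram identity then gives $\Delta_r(K,\tK;Q)\geq\frac18\Delta_r(K,\tK;Q_q)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:fourier}}\label{app:fourier}
The following lemma is proved in Appendix \ref{app:aux}. For $k=1$ it is a Nikolskii-type inequality of the kind proved by Borwein and Erd\'elyi \cite{be}. The passage to higher moments is the powering argument familiar from \cite{welch,alon}.

\begin{lemma}\textsc{(Moments of Sparse Trigonometric Sums)}\label{lem:trig}
Let $q$ be uniform on $[-B,B]$, let $F(x)=\sum_{j=1}^Na_j\cos(\xi_jx+b_j)$, and let $1\leq k\leq N$ be an integer. Then $\|F\|_{L_{2k}(q)}\geq|F(0)|\sqrt{k/(6eN)}$.
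\end{lemma}

Let $k=\max\{1,\lfloor r\rfloor\}$, and choose $B$ so large that $\|\KG(0,\cdot)\|_{L_{2k}(q)}\leq\frac1{18}\sqrt{k/N}$. Put
\[
Q=\tfrac12\delta_{(0,1)}+\tfrac12Q_q,\qquad\Delta=\Delta_r(\KG,\tK;Q).
\]
For $\alpha\in\cS_r(q)$, joint convexity shows that $\frac12(\delta_0\pm\alpha)$ arise from $\cP_r(Q)$. Taking $\alpha=0$, and then polarizing, we obtain
\begin{equation}\label{eq:anchor}
|H(0,0)|\leq4\Delta,\qquad|H[\delta_0,\alpha]|\leq2\Delta.
\end{equation}
If $\Delta\geq1/8$, the lower bound holds since $r\leq N$. Otherwise $\tK(0,0)\geq1/2$, and Lemma \ref{lem:trig} gives $\|\tK(0,\cdot)\|_{L_{2k}(q)}\geq\frac19\sqrt{k/N}$. Hence $\|H(0,\cdot)\|_{L_{2k}(q)}\geq\frac1{18}\sqrt{k/N}$. By Lemma \ref{lem:perturb}(b) and \eqref{eq:anchor},
\[
2\Delta\geq\tfrac1{36}\min\{1,\sqrt r\}\sqrt{k/N}\geq\tfrac1{36}\sqrt{r/(2N)}.
\]
The matching upper bound for $r\geq1$ follows from Bochner's theorem and Proposition \ref{prop:mc}, with $m=1$, $L=\sqrt2$ and $\delta=1/2$. \hfill$\blacksquare$

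\subsection{Proof of Theorem \ref{thm:value}}\label{app:value}
The adversary inflates the variance only in the directions that the features can see. A related comparison of two Gaussian scales appears in \cite{hl}.

\textbf{The exact value.} Let $A=(1-e^{-2})/2$. For signs $y,y'$, we have $yy'e^{-(y-y')^2/2}=A+(1-A)yy'$. As $d\to\infty$, the variable $\exp(-\|\bm u-\bm u'\|_2^2/2)$ tends to $e^{-1}$ in probability under $Q^{\otimes2}$. Every $P\in\cP_r(Q)$ is absolutely continuous with respect to $Q$, so the first coordinate of $\x$ still equals $y$ under $P$. By \eqref{eq:ui}, uniformly over $P\in\cP_r(Q)$,
\begin{equation}\label{eq:true}
T_{\KG}(P)=e^{-1}\big(A+(1-A)(\E_P[y])^2\big)+o(1)\geq Ae^{-1}-o(1).
\end{equation}

\textbf{The approximate value.} Let $\theta=\sqrt{r/N}\leq1$. Given $\tK$, let $U\subset\R^d$ be the span of the $\bm u$-components of its frequencies, so that $\dim U\leq N$. Define $P_U$ and $Q_\theta$ in the same way as $Q$, but with $\bm u$ of covariance $(\bm I+\theta\mathsf P_U)/d$ and $(1+\theta)\bm I/d$, respectively. Then
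\[
\KL(P_U\|Q)=\tfrac12\dim U\,\big(\theta-\log(1+\theta)\big)\leq N\theta^2/4\leq r.
\]
The features depend only on $(y,\mathsf P_U\bm u)$, which has the same law under $P_U$ and $Q_\theta$. Hence
\[
\inf_{P\in\cP_r(Q)}T_{\tK}(P)\leq T_{\tK}(P_U)=T_{\tK}(Q_\theta).
\]
The left side is upper semicontinuous in the parameters of $\tK$, and is therefore measurable. Positive semidefiniteness and unbiasedness give $\E|\tK(\x,\x')|\leq1$. Since $Q_\theta$ does not depend on $\tK$, Fubini's theorem yields
\[
\E[T_{\tK}(Q_\theta)]=T_{\KG}(Q_\theta)=A\Big(1+\frac{2(1+\theta)}d\Big)^{-d/2}=Ae^{-1-\theta}+o(1).
\]
By \eqref{eq:true}, the difference in the theorem is at least $Ae^{-1}(1-e^{-\theta})-o(1)$, where the error term does not depend on the law of $\tK$. Finally, $1-e^{-\theta}\geq(1-e^{-1})\theta$ and $Ae^{-1}(1-e^{-1})>0.1005$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:f}}\label{app:f}
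Here constants may depend on $f$ and $r$. The hypotheses imply that $f$ is convex and nonnegative, that $f(1+s)/s$ is nondecreasing for $s>0$, and that
\[
\frac{f(u)}{(u-1)^2}=\int_0^1(1-t)f''(1+t(u-1))\,\dd t
\]
is nonincreasing in $u$. In particular, $c\sqrt N\leq s_N\leq CN$. We also have $u\log u-u+1\leq1+f(u)/c_f$ for all $u\geq0$, so the $f$-ball is contained in the KL ball of radius $1+r/c_f$.

\textbf{Upper bounds.} By this inclusion, the reduction to finite dimension remains valid, \eqref{eq:eta} gives $\eta\leq C/\sqrt N$, and Proposition \ref{prop:mc} gives the Fourier upper bound. It remains to improve the radius bound. Let $\rho=\dd P/\dd Q$ satisfy $\E_Q[f(\rho)]\leq r$. The two monotonicity properties give
\[
(\rho-1)^2\leq\frac{s_N^2}Nf(\rho)\quad\text{if }\rho\leq1+s_N,\qquad
\rho-1\leq\frac{s_N}Nf(\rho)\quad\text{if }\rho>1+s_N.
\]
Split the expectation over these two events. By \eqref{eq:psi} and the Cauchy-Schwarz inequality, every unit vector $\bm h$ satisfies
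\[
\langle\bm t_P,\bm h\rangle=\E_Q[(\rho-1)\langle\psi,\bm h\rangle]\leq s_N\sqrt{\frac r{N\ell}}+\frac{rs_N}N\leq\frac{Cs_N}N.
\]
So $R\leq Cs_N/N$. The projection has error at most $R^2$, and \eqref{eq:product} gives $\cE_f\leq Cs_NN^{-3/2}$.

\textbf{Lower bounds.} Let $\theta\in(0,1/2]$ be a sufficiently small constant. For any $q$ and any bounded $h$ with $\|h\|_{L_2(q)}>0$, take $g=\theta h/\|h\|_{L_2(q)}$ in the density \eqref{eq:Pg} below. This density is at least $1/2$, and its variance is at most $2\theta^2$. Its $f$-divergence is therefore at most $f''(1/2)\theta^2\leq r$. We obtain an admissible $\alpha$ with
\begin{equation}\label{eq:fbulk}
\int h\,\dd\alpha=\theta\|h\|_{L_2(q)}.
\end{equation}
Next, let $\bm v$ be an atom of $q_0$, and let $t=\theta s_N/(4N)\leq C\theta$. By convexity of $f$, the distribution $(1-t)Q_{q_0}+t\delta_{(\bm v,1)}$ has $f$-divergence at most
\[
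f(1-t)+\frac{f(1+\theta s_N)}{4N}\leq f(1-t)+\frac\theta4\leq r.
\]
Thus $\beta=t\delta_{\bm v}$ is admissible. The $f$-ball around $Q_{q_0}$ is convex and invariant under flipping the labels, so \eqref{eq:polar} holds for it. The arguments for parts (i) and (ii) in Appendix \ref{app:lower}, with Lemma \ref{lem:rigid}(a), give $\cE_f\geq\theta t/(8\sqrt N)$ and $\cE_f^{\mathrm{proj}}\geq t^2/4$. For the Fourier lower bound, repeat Appendix \ref{app:fourier} with $k=1$, using \eqref{eq:fbulk} in place of Lemma \ref{lem:perturb}(b). \hfill$\blacksquare$

\section{Proofs of the Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:perturb}}
Write $Q=Q_q$.

(a) Let $P=(1-t)Q+t\delta_{(\bm v,1)}$ and $a=q(\{\bm v\})/2$. Then $\nu_P=t\delta_{\bm v}$. The density of $P$ equals $1-t+t/a$ at $(\bm v,1)$ and $1-t$ elsewhere. Hence
\[
\KL(P\|Q)\leq\KL(P\|Q)+\KL(Q\|P)=t(1-a)\log\Big(1+\frac t{a(1-t)}\Big)\leq t\log\Big(1+\frac{4t}\pi\Big).
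\]

(b) All norms are taken with respect to $q$. For a function $g$ with $a\df\|g\|_1\leq1$, define $P_g$ by
\begin{equation}\label{eq:Pg}
\frac{\dd P_g}{\dd Q}(\x,y)=1-a+|g(\x)|+yg(\x).
\end{equation}
This is a probability density, and $\dd\nu_{P_g}=g\,\dd q$. Its variance under $Q$ is at most $\E_Q[(|g|+yg)^2]=2\|g\|_2^2$.

We may assume that $\|h\|_p=1$. If $r\leq1$, then $p=2$, and we take $g=\sqrt r\,h/2$. The KL divergence is at most the variance of the density, which is at most $r/2$.

If $r>1$, take $g=\frac12\operatorname{sgn}(h)|h|^{p-1}$. Then $a\leq1/2$ and $\int hg\,\dd q=1/2$. Write $P_g=(1-a)Q+aP'$, where $P'$ has density $(|g|+yg)/a$. Convexity and the inequality $\log u\leq u/e$ give
\begin{align*}
\KL(P_g\|Q)\leq a\KL(P'\|Q)&=\frac{p-1}2\int|h|^{p-1}\log|h|\,\dd q+a\log\frac1a\\
&\leq\frac{p-1}{2e}+\frac1e\leq r.\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Lemma \ref{lem:rigid}}
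(a) On the $2N$ basis vectors, the Gram matrix of $\KG$ is $e^{-1}\bm1\bm1^T+(1-e^{-1})\bm I\succeq\frac12\bm I$. The Gram matrix of $\tK$ has $N$ orthonormal null vectors $\bm u_1,\dots,\bm u_N$. The difference $\bm H$ of the two matrices satisfies $\bm u_j^T\bm H\bm u_j\geq1/2$ for each $j$. Thus $\|\bm H\|_F\geq\sqrt N/2$, and division by $2N$ gives the first claim. If $\bm H\succeq0$, then $\operatorname{Tr}\bm H\geq N/2$, which gives the second.

(b) Set
\[
D=N+1,\quad b=\lceil4e^p\rceil,\quad k=\lceil12D/p\rceil,\quad M=kb,\quad n=\lfloor M\log(27D)\rfloor+1.
\]
Then $k\leq20N/p$, $n\geq M$, and $\log(2n)\leq C(p+\log N)$. Index the coordinates of $\R^M$ by $(i,a)\in[k]\times[b]$, and define the norm
\[
\|\bm h\|_*=\Big(\frac1k\sum_{i,a}|h_{ia}|^p\Big)^{1/p}.
\]
In Steps 1--3, distances between vectors refer to this norm.

\textbf{Step 1: a subspace is close to few codewords.} Choose a maximal family of words $s\in[b]^k$ with pairwise Hamming distance at least $k/2$. A Hamming ball of radius less than $k/2$ contains at most $2^kb^{k/2}$ words. The family therefore has at least $(b/4)^{k/2}\geq e^{6D}$ members. Represent a word $s$ by the vector with coordinates $\bm1\{s_i=a\}$, and let $\mathcal C\subset\R^M$ be the resulting set. Its elements have norm $1$ and pairwise distance at least $1$.

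Let $F_0$ be a subspace of dimension at most $D$. For each element of $\mathcal C$ within distance $1/4$ of $F_0$, choose a nearest point of $F_0$. These points have norm at most $5/4$ and pairwise distance at least $1/2$. The open balls of radius $1/4$ around them are disjoint and lie in the ball of radius $3/2$. Comparing volumes in $F_0$ shows that there are at most $6^D$ of them.

\textbf{Step 2: reduction to finitely many subspaces.} Take a $1/(9D)$-net of the unit ball of $\|\cdot\|_*$ with at most $(27D)^M$ points. Let $\mathcal F$ be the family of spans of $D$-tuples of net points, with repetitions allowed. Then $|\mathcal F|\leq(27D)^{MD}$.

Let $F$ be any nonzero subspace of dimension at most $D$. By Auerbach's lemma, $F$ has a basis of unit vectors in which every $\bm h\in F$ has coefficients bounded in absolute value by $\|\bm h\|_*$. Replace each basis vector by a nearest net point, and let $F_0\in\mathcal F$ be the span of these points. Suppose that $\bm c\in\mathcal C$ and $\bm h\in F$ satisfy $\|\bm c-\bm h\|_*\leq1/8$. Then $\|\bm h\|_*\leq9/8$, so $\bm h$ is within $\frac98\cdot\frac D{9D}=\frac18$ of $F_0$. Thus every element of $\mathcal C$ within $1/8$ of $F$ is within $1/4$ of $F_0$.

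\textbf{Step 3: a short list of codewords.} Draw $\bm c_1,\dots,\bm c_n$ independently and uniformly from $\mathcal C$. For a fixed $F_0\in\mathcal F$, Step 1 bounds the probability that at least $n/2$ of them lie within $1/4$ of $F_0$ by
\[
2^n\big(6^De^{-6D}\big)^{n/2}\leq\big(2\sqrt6\,e^{-3}\big)^{Dn}\leq e^{-Dn}.
\]
Our choice of $n$ gives $|\mathcal F|e^{-Dn}<1$. By a union bound and Step 2, we can fix a list such that, for every subspace $F$ of dimension at most $D$,
\begin{equation}\label{eq:far}
\operatorname{dist}_*(\bm c_j,F)>1/8\quad\text{for at least $n/2$ indices $j$}.
\end{equation}

\textbf{Step 4: the distribution.} Let $\bm e_{ia}$ be the standard basis vectors of $\R^M$, and let $\bm v_j=\bm c_j/\sqrt k$. All of them are Euclidean unit vectors. Define
\[
q=\frac1{2M}\sum_{i,a}\delta_{\bm e_{ia}}+\frac1{2n}\sum_{j=1}^n\delta_{\bm v_j}.
\]
Every atom has mass at least $1/(2n)$, as required. Since the entries of $\bm c_j$ are $0$ or $1$,
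\[
\big(\KG(\bm e_{ia},\bm v_j)\big)_{i,a}=e^{-1}\bm1+\kappa\bm c_j,\qquad\kappa\df e^{-1}\big(e^{1/\sqrt k}-1\big)\geq\frac1{e\sqrt k}.
\]
Given a rank-$N$ kernel, let $F$ be spanned by $\bm1$ and the $N$ vectors $(\varphi_l(\bm e_{ia}))_{i,a}$. Then $\dim F\leq D$, and $(H(\bm e_{ia},\bm v_j))_{i,a}\in\kappa\bm c_j+F$ for every $j$. By \eqref{eq:far},
\[
\|H\|_{L_p(q\otimes q)}^p\geq\frac1{2M}\cdot\frac1{2n}\cdot\frac n2\cdot k\Big(\frac\kappa8\Big)^p=\frac1{8b}\Big(\frac\kappa8\Big)^p.
\]
Finally, $(8b)^{1/p}\leq e\sqrt{40}$ and $\kappa\geq e^{-1}\sqrt{p/(20N)}$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:trig}}
Let $W$ be the real span of all products of $k$ factors chosen from the $2N$ functions $\cos(\xi_jx)$ and $\sin(\xi_jx)$. This space is translation invariant, contains $F^k$, and satisfies
\[
\dim W\leq\binom{2N+k-1}k\leq(3eN/k)^k.
\]
Its elements are analytic, so it has a basis $(e_l)$ that is orthonormal for the uniform distribution on $[-B/2,B/2]$. The average of $\sum_le_l^2$ over that interval is $\dim W$. Choose $t\in[-B/2,B/2]$ with $\sum_le_l(t)^2\leq\dim W$. Expand $F^k(\cdot-t)\in W$ in this basis and evaluate it at $t$. The Cauchy-Schwarz inequality gives
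\[
F(0)^{2k}\leq\frac{\dim W}B\int_{-B/2}^{B/2}F(x-t)^{2k}\,\dd x\leq2(3eN/k)^k\,\|F\|_{L_{2k}(q)}^{2k}.
\]
Taking the $2k$th root proves the lemma. \hfill$\blacksquare$

\end{document}
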